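\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}[theorem]{Algorithm}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\M}{\mathcal M}
\newcommand{\D}{\mathcal D}
\newcommand{\Sim}{\mathsf{Sim}}
\newcommand{\risk}{\operatorname{risk}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}

\title{Learning Without Extraction:\\ Every VC Class, with Almost No Extra Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cohen et al.\ (ITCS 2025) call a record \emph{extractable} from a model if a short program recovers it from the model, while no short program produces it from scratch. We ask whether accurate learning forces training records to become extractable. Differential privacy prevents this, but many learnable classes have no private learner. We show that this barrier does not apply to extraction.
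\begin{itemize}
\item For every reconstruction relation, every class of VC dimension $d$ has a proper agnostic learner with the nearly optimal sample complexity $\tilde O(d/\alpha^2)$ and the following guarantee. On \emph{every} dataset, \emph{every} record is essentially no more extractable from the output than from a few models computed without it. This covers all extraction programs, including those chosen after seeing the training data. The same construction gives synthetic data and mean estimates from far fewer samples than differential privacy allows in high dimension.
\item With polynomially many samples, the guarantee takes the self-referential form of Narcissus resiliency: the baseline is the learner's own output on data that omits the record.
\item Such a learner must be more powerful than its attackers. On a computably presented class of infinite Littlestone dimension, every computable learner admits a near-perfect extraction attack.
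\end{itemize}
\end{abstract}

\section{Introduction}

Trained models can be made to emit their training data \cite{Carlini}, and theory suggests that this may be unavoidable. For several natural problems, every sample-efficient learner retains much information about its sample, or is open to tracing or reconstruction \cite{BBFST,Attias,LD}. The general defense is differential privacy (DP) \cite{DMNS}. It is unattainable even for thresholds over the integers \cite{ALMM}.

Cohen et al.\ \cite{CKM} proposed to study protection from reconstruction as a goal of its own. Their notion of \emph{Narcissus resiliency} compares an attacker's success on the training data with its success on fresh data. Their notion of \emph{extraction} uses Kolmogorov complexity to decide when a record really came out of a model. They showed that one counting query can be answered safely without DP, and Kaplan et al.\ \cite{KMNS} treated marginals under a particular prior. To our knowledge, no general result separates their goal from DP.

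\begin{question}\label{q:main}
Which learning problems can be solved without making training records extractable, and with how many samples?
\end{question}

For binary classification we give a full answer, up to logarithmic factors: all the learnable ones, with the usual number of samples.

\subsection{Protecting against extraction}

Records $x\in\X$, models $y\in\Y$ and programs are binary strings. Fix a programming language and a relation $R$, and let $R_x=\{z:R(x,z)=1\}$ be the set of valid reconstructions of $x$. We assume that programs are nonempty and that some program outputs an element of each $R_x$.

\begin{definition}[Extraction quality, after \cite{CKM}]
Let $K(R_x\mid y)$ be the length of the shortest program that, on input $y$, outputs an element of $R_x$ with probability at least $2/3$. Let $K(R_x)$ be the same quantity with no input. The quality with which $x$ is extractable from $y$ is
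\[
Q(x,y)=\max\left\{0,\;1-\frac{K(R_x\mid y)}{K(R_x)}\right\}.
\]
\end{definition}

We cannot ask that $Q$ be small on all training records. To borrow an example from \cite{CKM}, the Mona Lisa may occur in every large collection of images, and then an accurate model may be unable to avoid it. We can ask that no record becomes extractable \emph{because it was used}. We state this for an arbitrary measure $c(x,y)$ of how hard it is to attack $x$ through $y$.

\begin{definition}[Safety]\label{def:safe}
A \emph{$B$-bit cost} is a function $c:\X\times\Y\to\{0,\dots,2^B-1\}$, where $B\ge1$. A randomized map $\M:\X^n\to\Y$ is \emph{$(\eps,\delta)$-safe for $c$} if there is a randomized simulator $\Sim$, returning at most $B$ models from $\Y$, such that for every $S=(x_1,\dots,x_n)$, every $i\in[n]$ and every integer $v$,
\[
\Pr\big[c(x_i,\M(S))<v\big]\le e^\eps\Pr\big[\exists y'\in\Sim(i,S_{-i}):\ c(x_i,y')<v\big]+\delta .
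\]
Here $S_{-i}$ is $S$ with $x_i$ deleted.
\end{definition}

Like DP, this is a worst-case guarantee for each record separately. In particular, a public record cannot mask the exposure of a sensitive one. A DP mechanism is safe for all costs at once. We fix the cost in advance, but a single cost such as $K(R_x\mid y)$ already ranges over all attack programs.

\subsection{Our results}

Throughout, $\eps\in(0,1]$ and $\alpha,\beta,\delta\in(0,1/8]$. An $(\alpha,\beta)$-learner has excess error at most $\alpha$ with probability at least $1-\beta$, under every distribution. As usual in sample complexity, a learner is any randomized map unless we say otherwise.

\begin{theorem}[Main theorem]\label{thm:main}
Let $\Y$ be a class of binary classifiers of VC dimension $d\ge1$, and let $c$ be a $B$-bit cost. There is a proper $(\alpha,\beta)$-learner $\M$ that is $(\eps,\delta)$-safe for $c$ and uses
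\[
n=O\left(\frac{d\log(1/\alpha)+\log(1/\beta)}{\alpha^2}\cdot\frac{B^2\log(B/\delta)}{\eps}\right)
\]
samples. In particular, for every relation, language and $q\in(0,1)$, taking $B=\lceil\log_2(1+1/q)\rceil$ gives a learner such that for all $S$, $i$ and $t$,
\begin{equation}\label{eq:quality}
\Pr\big[Q(x_i,\M(S))\ge t\big]\le e^\eps\Pr\big[\exists y'\in\Sim(i,S_{-i}):\ Q(x_i,y')>t-q\big]+\delta .
\end{equation}
\end{theorem}

The bound does not depend on the domain or on the length of the records, and $\Omega(d/\alpha^2)$ samples are needed with no protection at all. The minimum over programs is taken inside the probability, so the program may be chosen after seeing both $S$ and $\M(S)$. Attacks of this kind were left uncovered in \cite[Section 3.1]{CKM}.

For i.i.d.\ data the simulator can be eliminated. An attack program must then be about as long as the entropy of its target.

\begin{corollary}\label{cor:entropy}
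Let $\M$ be $(\eps,\delta)$-safe for $c(x,y)=\min\{K(R_x\mid y),2^B-1\}$. Let $\D$ be a distribution, $Z\subseteq\X$ a set of sensitive records, and $\kappa<2^B$ an integer with $\Pr_{x\sim\D}[x\in Z\text{ and }z\in R_x]\le2^{-\kappa}$ for all $z$. Then for every integer $t\ge0$,
\[
\Pr_{S\sim\D^n}\big[\exists i:\ x_i\in Z\text{ and }K(R_{x_i}\mid\M(S))<\kappa-t\big]\le n\left(2e^\eps B\,2^{-t}+\delta\right).
\]
\end{corollary}

The learner knows none of $\D$, $Z$ and $\kappa$, and nothing is assumed about the records outside $Z$.

Our second result replaces the simulator by the learner itself, and handles several costs together.

\begin{theorem}\label{thm:self}
Let $\Y$ have VC dimension $d$, and let $c_1,\dots,c_F$ be $B$-bit costs. There is a proper $(\alpha,\beta)$-learner $\M$ with $n=\mathrm{poly}(d,F,B,1/\alpha,1/\eps,\log(1/\beta),\log(1/\delta))$ such that, whenever $S=(x_1,\dots,x_n)$ and $S'$ differ only in position $i$, for all $f$ and $v$,
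\begin{equation}\label{eq:self}
\Pr\big[c_f(x_i,\M(S))<v\big]\le e^\eps\Pr\big[c_f(x_i,\M(S'))<v\big]+\delta .
\end{equation}
\end{theorem}

Draw $S\sim\D^n$ and obtain $S'$ by resampling $x_i$. Then $(x_i,S')$ is distributed as $(x',S)$ for a fresh $x'\sim\D$. So \eqref{eq:self} gives the Narcissus inequality for these attacks, under every $\D$: they do hardly better on a training record than on a fresh one. Any membership test that reads a record and a model is a one-bit cost. Hence every fixed finite battery of such audits can be passed, even on classes that have no DP learner.

The learner in \eqref{eq:quality} evaluates Kolmogorov complexity, so it need not be computable. This cannot be avoided.

\begin{theorem}[Informal; see Theorem~\ref{thm:comp}]\label{thm:compinf}
Fix a computable learner for a computably presented class of infinite Littlestone dimension. For every large $b$ there is a realizable distribution under which, almost whenever the output $y$ is accurate, some training record has $K(x)\ge b-O(1)$ and $K(x\mid y)=O(\log b)$.
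\end{theorem}

\subsection{Towards a safe learner}

If all records are known to be unguessable, the task is easy. Discard the models from which some training record is cheap to extract, and minimize the loss over the rest. A near-optimal model for the population is independent of the sample, so it is likely to survive.

The Mona Lisa breaks this argument. Each record needs its own \emph{floor}, a lower bound on its cost, and the right floor can only be learned from the other records. But then the floors of the other records depend on $x$, and they may carry $x$ into the model.

We split the data into a small part $T$ and a large part $W$. Only the records of $T$ get floors. The floors are chosen jointly, one bit at a time, by an exponential mechanism that is private with respect to $W$. This mechanism rewards raising a floor, and it penalizes the smallest loss on $W$ that the floors still allow. Choosing jointly is what keeps the sample complexity linear in $|T|$.

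The records of $W$ are then protected by DP. Those of $T$ are not, and need a different argument. A floor on $x$ changes the penalty only if the best model found \emph{without} that floor violates it. So either a run without $x$ meets a model that exposes $x$, or the floor of $x$ is free to raise, in which case the reward raises it. Lemma~\ref{lem:key} makes this precise.

\subsection{Additional related works}

\paragraph{Private learning.}
A DP learner exists only if the Littlestone dimension is finite \cite{ALMM}. Stemmer and Tsfadia \cite{ST} recently showed that its sample complexity can be at least linear in that dimension already at VC dimension two; see \cite{DS} for a characterization. Releasing $k$ marginals under DP takes $\tilde\Omega(\sqrt k)$ samples \cite{BUV}. Our results avoid all of these bounds.

\paragraph{Memorization and reconstruction.}
Brown et al.\ \cite{BBFST} prove that memorization is sometimes necessary, in the sense of mutual information. Attias et al.\ \cite{Attias} give tracing attacks on convex optimization, and Levi and Dagan \cite{LD} turn these into efficient reconstruction. Both attacks receive the parameters of the distribution for free, whereas the definition of \cite{CKM} counts them in the length of the program. The closest positive result is that of Kaplan et al.\ \cite{KMNS}, who stressed this role of side information. They proved that exact averages resist Hamming reconstruction under the Tardos prior. We need no prior, and we allow every relation and every VC class.

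\paragraph{Counterfactuals and restricted attackers.}
Comparing with a model trained without the record is the idea behind DP, leave-one-out memorization \cite{Feldman} and near access-freeness \cite{VKB}. Privacy against a restricted class of tests is studied in \cite{CIM}, and training against a given attack is a known heuristic \cite{NSH}. Che et al.\ \cite{CXY} construct a particular mechanism whose leakage is invisible to loss-based audits.

\paragraph{Techniques.}
We use the exponential mechanism \cite{MT}. The last step of Algorithm~\ref{alg:floors} is the learner with public data of \cite{BNS,ABM}; the new point is that the ``public'' records are protected too. Algorithm~\ref{alg:layers} uses subsample and aggregate \cite{NRS}, with successive generations of models as in private everlasting prediction \cite{NNSY}. Section~\ref{sec:limits} adapts the Ramsey argument of \cite{ALMM} and the idea of locating a sample point by a jump in the predictions \cite{ALMM,LM}.

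\section{Preliminaries}

\begin{definition}\label{def:problem}
A \emph{learning problem} consists of a risk $\risk(y,\D)\in[0,1]$ and a nonnegative integer loss $\ell(y,S)$, which changes by at most $1$ when one record of $S$ is replaced. A dataset is \emph{$\alpha$-representative} for $\D$ if $\big|\ell(y,S)/|S|-\risk(y,\D)\big|\le\alpha$ for all $y\in\Y$. We require a bound $m(\alpha,\beta)$ such that, for every $\D$, an i.i.d.\ sample of at least this size is $\alpha$-representative with probability at least $1-\beta$.
\end{definition}

We omit $\D$ when it is clear, and write $\opt=\inf_y\risk(y)$. As the loss is an integer, it has a minimizer on every nonempty subset of $\Y$. We always take the first minimizer in a fixed order. The VC bounds used below are standard \cite{SB}.

\begin{example}\label{ex:problems}
\begin{enumerate}
\item \emph{Classification.} The loss is the number of mistakes, and $m(\alpha,\beta)=O((d+\log(1/\beta))/\alpha^2)$.
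\item \emph{Synthetic data for $k$ counting queries.} A model is a dataset and its risk is its largest error on a query. The loss is $\lceil|S|\max_\phi|\phi(y)-\phi(S)|\rceil$, and $m(\alpha,\beta)=O(\log(k/\beta)/\alpha^2)$.
\item \emph{Mean estimation in a Euclidean unit ball.} A model is a rational point of the ball and its risk is half its distance from the mean. The loss is $\lceil|S|\cdot\|y-\mathrm{mean}(S)\|/2\rceil$, and $m(\alpha,\beta)=O(\log(1/\beta)/\alpha^2)$ in every dimension.
\end{enumerate}
\end{example}

A mechanism is $(\eps,\delta)$-DP if $\Pr[\M(S)\in E]\le e^\eps\Pr[\M(S')\in E]+\delta$ for all events $E$ and all $S,S'$ that differ in one position. We write $\eps$-DP when $\delta=0$.

\begin{lemma}[Exponential mechanism \cite{MT}]\label{lem:em}
Fix a finite set of outcomes with weights $\omega(o)>0$, both independent of the data. Let $s(o)$ be a score that changes by at most $1$ when a record is replaced. Sampling $o$ with probability proportional to $\omega(o)e^{-\eta s(o)}$ is $2\eta$-DP. For every outcome $o_0$,
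\[
\Pr[s(o)>s(o_0)+\Delta]\le e^{-\eta\Delta}\sum\nolimits_{o'}\omega(o')/\omega(o_0).
\]
\end{lemma}

\begin{lemma}[Composition \cite{DMNS,DRV}]\label{lem:compose}
The adaptive composition of $N$ mechanisms that are $\eps_0$-DP is $N\eps_0$-DP. For every $\delta'>0$ it is also $\big(\eps_0\sqrt{2N\ln(1/\delta')}+N\eps_0(e^{\eps_0}-1),\,\delta'\big)$-DP.
\end{lemma}

\section{Learning Without Extraction}\label{sec:main}

\subsection{The learner}

The floors will restrict $\Y$ to a subset that depends on the data. We therefore need a way to learn in all subsets at once.

\begin{definition}
A \emph{candidate rule of size $m$} maps $T\in\X^m$ and a nonempty $\Y'\subseteq\Y$ to a nonempty set $C(T,\Y')\subseteq\Y'$ of at most $2^m$ models. For every $\D$, the following must hold with probability at least $1-\beta$ over $T\sim\D^m$: for all $\Y'$ and all $y\in\Y'$, some $y'\in C(T,\Y')$ has $\risk(y')\le\risk(y)+2\alpha$.
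\end{definition}

\begin{lemma}\label{lem:cand}
Every learning problem has a candidate rule of size $m(\alpha,\beta)$. Classification has one of size $O((d\log(1/\alpha)+\log(1/\beta))/\alpha)$.
\end{lemma}

\begin{proof}
In general, take the minimizer of $\ell(\cdot,T)$ in $\Y'$ as the only candidate. This works whenever $T$ is $\alpha$-representative.

For classification, take one member of $\Y'$ for each labeling that $\Y'$ induces on the points of $T$. The disagreement sets of pairs from $\Y$ have VC dimension $O(d)$. By the $\eps$-net theorem, with probability at least $1-\beta$, any two members of $\Y$ that agree on $T$ disagree on mass at most $\alpha$.
\end{proof}

Write the input as $S=(T,W)$ with $T=(x_1,\dots,x_m)$. For a vector of floors $k\in\mathbb Z_{\ge0}^m$, let
\[
\Y_k=\{y\in\Y:\ c(x_i,y)\ge k_i\text{ for all }i\le m\},\qquad s(k)=\min_{y\in\Y_k}\ell(y,W),
\]
with $s(k)=\infty$ if $\Y_k$ is empty.

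\begin{algo}[Learner $\M$]\label{alg:floors}
\leavevmode\par\noindent
Input: $S=(T,W)$.\\
Parameters: $\eta=\eps/(2(B+1))$ and $\lambda=\ln(B/\delta)$.\\
Operation:
\begin{enumerate}
\item Set $k=(0,\dots,0)$.
\item\label{step:loop} For $b=B,B-1,\dots,1$, sample $u\in\{0,1\}^m$ with probability proportional to
\[
\exp\Big(\lambda\sum\nolimits_iu_i-\eta\, s(k+2^{b-1}u)\Big),
\]
and set $k\leftarrow k+2^{b-1}u$.
\item\label{step:out} Output $y\in C(T,\Y_k)$ with probability proportional to $\exp(-\eta\,\ell(y,W))$.
\end{enumerate}
\end{algo}

The choice $u=0$ always has positive weight, and a choice that empties $\Y_k$ has weight zero. So the algorithm is well defined, and its output respects the final floors.

\begin{theorem}\label{thm:general}
For every learning problem with a candidate rule of size $m$ and every $B$-bit cost $c$, Algorithm~\ref{alg:floors} is $(\eps,\delta)$-safe for $c$. With
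\[
|W|=m(\alpha,\beta)+O\left(\frac{B^2\big(m\log(B/\delta)+\log(1/\beta)\big)}{\eps\alpha}\right),
\]
its output has risk at most $\opt+7\alpha$ with probability at least $1-3\beta$, under every distribution.
\end{theorem}

For constant $\eps$ and up to logarithmic factors, this gives safe synthetic data for $k$ queries from $B^2\log k/\alpha^3$ samples. It also gives safe mean estimation from $B^2/\alpha^3$ samples in any dimension. The next two subsections prove the theorem.

\subsection{Accuracy}

Let $\Delta=\big((\lambda+1)m+\ln((B+1)/\beta)\big)/\eta$, and take $|W|\ge\max\{m(\alpha,\beta),(B+1)\Delta/\alpha\}$.

Each round of Step~\ref{step:loop} is an exponential mechanism. Its weights $e^{\lambda\sum_iu_i}$ sum to at most $(1+e^\lambda)^m\le e^{(\lambda+1)m}$, and $u=0$ has weight $1$. By Lemma~\ref{lem:em}, the round increases $s(k)$ by more than $\Delta$ with probability at most $\beta/(B+1)$. In Step~\ref{step:out} there are at most $2^m$ candidates, so the same bound holds for exceeding the smallest loss of a candidate by more than $\Delta$.

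With probability at least $1-3\beta$, none of these $B+1$ events occurs, $W$ is $\alpha$-representative, and $T$ is good for the candidate rule. In that case the minimizer of $\ell(\cdot,W)$ in the final set $\Y_k$ has risk at most $\opt+2\alpha+B\Delta/|W|$. Some candidate has risk at most $2\alpha$ larger. The output's risk exceeds that candidate's by at most $2\alpha+\Delta/|W|$. The total is at most $\opt+7\alpha$.

\subsection{Safety}

\paragraph{Records in $W$.}
Fix $T$. Whether $\Y_k$ is empty does not depend on $W$. If it is nonempty, $s(k)$ changes by at most $1$ when a record of $W$ is replaced. The candidates depend only on $T$ and $k$. Hence the algorithm is a composition of $B+1$ mechanisms that are $2\eta$-DP in $W$, and it is $\eps$-DP in $W$. For $i>m$, the simulator puts a fixed record in position $i$ and runs $\M$.

\paragraph{Records in $T$.}
Fix $i\le m$. Write a vector of floors as $(a,j)$, where $j$ is the floor of $x_i$ and $a$ lists the others. Since costs are nonnegative, $\Y_{(a,0)}$ and $s(a,0)$ do not depend on $x_i$. When $s(a,0)<\infty$, let $g(a)$ be the minimizer of $\ell(\cdot,W)$ in $\Y_{(a,0)}$.

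The simulator runs Steps 1 and \ref{step:loop} on $(T_{-i},W)$, with the same $\eta$ and $\lambda$. Its states are vectors $a$, scored by $s(a,0)$. At the end of each of the $B$ rounds it outputs $g(a)$. Since the real output satisfies $c(x_i,y)\ge k_i$, the following lemma completes the proof of Theorem~\ref{thm:general}.

\begin{lemma}\label{lem:key}
For every integer $v$, the final floor of $x_i$ satisfies
\[
\Pr[k_i<v]\le\Pr\big[\exists y'\in\Sim(i,S_{-i}):\ c(x_i,y')<v\big]+Be^{-\lambda}.
\]
\end{lemma}

\begin{proof}
If $v\le0$ the left side is $0$, and if $v\ge2^B$ the probability on the right is $1$. So let $0<v<2^B$. Call a state $a$ with $s(a,0)<\infty$ \emph{exposed} if $c(x_i,g(a))<v$, and \emph{unexposed} otherwise. We have
\begin{equation}\label{eq:free}
s(a,j)\ge s(a,0)\ \text{ for all }j,\quad\text{with equality if $a$ is unexposed and $j\le v$.}
\end{equation}
Indeed, a floor only shrinks the set of models, and in the second case $g(a)$ stays in it.

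Let $v_b=2^b\lfloor v/2^b\rfloor$, so that $v_B=0$ and $v_0=v$. For $a$ with $s(a,v_b)<\infty$, define:
\begin{itemize}
\item $P_b(a)$, the probability that the real loop ends with $k_i<v$, if it is in state $(a,v_b)$ with $b$ rounds left;
\item $G_b(a)$, the probability that the simulator, in state $a$ with $b$ rounds left, ends one of these rounds in an exposed state.
\end{itemize}
We prove by induction that $P_b(a)\le G_b(a)+be^{-\lambda}$. The lemma is the case $b=B$, $a=0$. For $b=0$ we have $P_0(a)=0$.

Let $b\ge1$. Let $\nu$ be the distribution of the simulator's next state, and let $p$ be the probability that this state is exposed. Sums over $a'$ below range over the unexposed states in the support of $\nu$. Then
\[
G_b(a)=p+\sum_{a'}\nu(a')\,G_{b-1}(a').
\]
For $a''$ in the support of $\nu$ and $t\in\{0,1\}$, the real loop moves to $(a'',v_b+2^{b-1}t)$ with probability proportional to
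\begin{equation}\label{eq:weights}
\nu(a'')\cdot e^{\lambda t}\cdot\exp\Big(-\eta\big[s(a'',v_b+2^{b-1}t)-s(a'',0)\big]\Big),
\end{equation}
and it makes no other moves.

Let $\tau\in\{0,1\}$ be the current bit of $v$, so that $v_{b-1}=v_b+2^{b-1}\tau$. A move with $t>\tau$ raises the floor above $v$ for good. Discarding these moves and renormalizing can only increase the probability of ending with $k_i<v$. The remaining moves have positive total weight, since they include staying in place.

For $t\le\tau$ let $\omega(t)=e^{\lambda t}/\sum_{t'=0}^{\tau}e^{\lambda t'}$, and note that $1-\omega(\tau)\le e^{-\lambda}$. Divide the weights \eqref{eq:weights} by $\sum_{t'=0}^{\tau}e^{\lambda t'}$. By \eqref{eq:free}, a remaining move to an unexposed state $a'$ now has weight exactly $\nu(a')\omega(t)$. These moves have total weight $1-p$. Also by \eqref{eq:free}, the remaining moves to exposed states have some total weight $p'\le p$.

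Count every move to an exposed state, and every move with $t<\tau$, as ending with $k_i<v$. This gives
\[
P_b(a)\le\frac{A+p'}{1-p+p'},\qquad\text{where}\quad A=\sum_{a'}\nu(a')\Big(\omega(\tau)P_{b-1}(a')+1-\omega(\tau)\Big).
\]
Here $P_{b-1}(a')$ is defined, because $s(a',v_{b-1})=s(a',0)<\infty$. Since $A\le1-p$, the fraction is nondecreasing in $p'$, so it is at most $A+p$. By the induction hypothesis,
\[
P_b(a)\le p+\sum_{a'}\nu(a')P_{b-1}(a')+e^{-\lambda}\le G_b(a)+be^{-\lambda}.\qedhere
\]
\end{proof}

\subsection{Consequences for extraction}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:general} with the classification rule of Lemma~\ref{lem:cand} and parameters $\alpha/7$ and $\beta/3$.

For \eqref{eq:quality}, let $V=2^B-1\ge1/q$ and $c(x,y)=\lfloor V(1-Q(x,y))\rfloor$. Put $v=\lfloor V(1-t)\rfloor+1$. If $Q(x,y)\ge t$ then $c(x,y)<v$. If $c(x,y')<v$ then $V(1-Q(x,y'))<V(1-t)+1$, and so $Q(x,y')>t-q$.
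\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:entropy}]
Fix a model $y'$ and a program, and draw $x\sim\D$. The probability that $x\in Z$ and the program's output on $y'$ lies in $R_x$ is at most $2^{-\kappa}$. So the records of $Z$ on which the program succeeds with probability at least $2/3$ have mass at most $2\cdot2^{-\kappa}$. There are fewer than $2^{\kappa-t}$ programs shorter than $\kappa-t$. Hence
\[
\Pr_{x\sim\D}\big[x\in Z\text{ and }K(R_x\mid y')<\kappa-t\big]\le2\cdot2^{-t}.
\]
The models in $\Sim(i,S_{-i})$ are independent of $x_i$, and there are at most $B$ of them. Apply Definition~\ref{def:safe} with $v=\kappa-t$ to each $S$ with $x_i\in Z$, average over $S$, and sum over $i$.
\end{proof}

\section{The Learner as Its Own Baseline}\label{sec:self}

The simulator above returns exact minimizers of the loss on $W$, which the learner itself could not safely release. To prove Theorem~\ref{thm:self} we arrange the data in layers. Each layer may expose one of its records only as far as the previous layer already does. We then output a model from a random layer. The construction works for every learning problem.

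Let $J=\lceil\log_2(2/\delta)\rceil$, $\delta'=\min\{\delta,\beta\}/4$, $\gamma=\alpha/(2(J+1))$ and $m=m(\gamma,\beta/2)$. Let $\Lambda$ be the least positive integer such that
\begin{equation}\label{eq:params}
\Lambda\ge\frac2{\eps_0}\ln\frac{2^BJN}{\delta'},\qquad\text{where}\quad r=6mF\Lambda,\quad N=rmF,\quad\eps_0=\frac{\eps}{8\sqrt{N\ln(1/\delta')}}.
\end{equation}
As a function of $\Lambda$, the right side grows like $\sqrt\Lambda\log\Lambda$. Solving gives $\Lambda=\tilde O(m^2F^2B^2/\eps^2)$. The sample size is $n=(J+1)rm=\tilde O(m^4F^3B^2/\eps^2)$, where $\tilde O$ hides powers of $\log(mFB/(\eps\delta'))$.

\begin{algo}\label{alg:layers}
\leavevmode\par\noindent
Input: a dataset split into layers $0,\dots,J$, each with $r$ batches of $m$ records.\\
Operation:
\begin{enumerate}
\item For $t\in[r]$, let $y_{0,t}$ minimize the loss on batch $t$ of layer $0$.
\item For $j=1,\dots,J$:
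\begin{enumerate}
\item For each record $x$ of layer $j$ and each $f\in[F]$, let $a(k)=|\{t:c_f(x,y_{j-1,t})\le k\}|$. Sample a floor $k(x,f)\in\{0,\dots,2^B-1\}$ with probability proportional to $e^{-\eps_0s(k)/2}$, where
\[
s(k)=\max\{0,\ 2\Lambda-a(k),\ a(k-1)-2\Lambda\}.
\]
Repeated records get independent floors.
\item For $t\in[r]$, let $y_{j,t}$ minimize the loss on batch $t$ of layer $j$, subject to $c_f(x,y)\ge k(x,f)$ for all $f$ and all $x$ in this batch. If no model qualifies, take a fixed model.
\end{enumerate}
\item Output $y_{j,t}$, where $t$ is uniform and $j$ has probability $\pi_j=2^j/(2^{J+1}-1)$.
\end{enumerate}
\end{algo}

\begin{proof}[Proof of Theorem~\ref{thm:self}]
The score $s$ changes by at most $1$ when one model of layer $j-1$ is replaced. It vanishes at the $2\Lambda$-th smallest of the costs $c_f(x,y_{j-1,t})$. By Lemma~\ref{lem:em} and \eqref{eq:params}, on every dataset, with probability at least $1-\delta'$ all $JN$ floors have score at most $\Lambda$. That is,
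\begin{equation}\label{eq:quantile}
a(k(x,f))\ge\Lambda\qquad\text{and}\qquad a(k(x,f)-1)\le3\Lambda .
\end{equation}
In this event, at most $3\Lambda mF=r/2$ models of layer $j-1$ violate the floors of any given batch of layer $j$. In particular, some model qualifies for every batch.

\emph{Accuracy.} Each batch is $\gamma$-representative with probability at least $1-\beta/2$. By Hoeffding's inequality, more than half of the batches in every layer are representative, except with probability $(J+1)e^{-r/4}\le\delta'$. Assume this and \eqref{eq:quantile}. We claim that the model of a representative batch in layer $j$ has risk at most $\opt+2\gamma(j+1)$. This is clear for $j=0$. For $j\ge1$, some model of layer $j-1$ both comes from a representative batch and respects the floors of the current batch. The risk of the constrained minimizer is at most $2\gamma$ larger. This proves the claim, so the output has risk at most $\opt+\alpha$ except with probability $2\delta'+\beta/2\le\beta$.

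\emph{Inequality \eqref{eq:self}.} Let $x_i$ lie in batch $t_0$ of layer $j_0$, and let $E=\{y:c_f(x_i,y)<v\}$. Let $p_{j,t}$ and $p'_{j,t}$ be the probabilities that $y_{j,t}\in E$ on inputs $S$ and $S'$, respectively.

Couple the two runs so that all models of layers $0,\dots,j_0$ agree, except possibly $y_{j_0,t_0}$. The later layers see these models only through the $N$ floors of layer $j_0+1$. By Lemmas~\ref{lem:em} and~\ref{lem:compose}, these floors are $(\eps/2,\delta')$-DP in the list of models of layer $j_0$. Therefore
\begin{equation}\label{eq:others}
p_{j,t}\le e^{\eps/2}p'_{j,t}+\delta'\qquad\text{for all }(j,t)\ne(j_0,t_0).
\end{equation}
It remains to bound the contribution $\pi_{j_0}p_{j_0,t_0}/r$ of the record's own batch. If $j_0=0$, it is at most $\pi_0\le\delta/2$. Otherwise, suppose that \eqref{eq:quantile} holds and $y_{j_0,t_0}\in E$. Then $k(x_i,f)<v$, so at least $\Lambda$ models of layer $j_0-1$ lie in $E$. That layer has the same distribution in both runs. By Markov's inequality and $\pi_{j_0}=2\pi_{j_0-1}$,
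\[
\frac{\pi_{j_0}}r\,p_{j_0,t_0}\le\frac2\Lambda\sum_t\frac{\pi_{j_0-1}}r\,p'_{j_0-1,t}+\delta'\le\frac2\Lambda\Pr[\M(S')\in E]+\delta'.
\]
Adding the weighted sum of \eqref{eq:others} gives
\[
\Pr[\M(S)\in E]\le\big(e^{\eps/2}+2/\Lambda\big)\Pr[\M(S')\in E]+\delta .
\]
Finally, \eqref{eq:params} implies $2/\Lambda\le\eps/2\le e^\eps-e^{\eps/2}$.
\end{proof}

\section{Limitations of Theorem~\ref{thm:main}}\label{sec:limits}

\subsection{Computable learners allow extraction}

In this subsection the language is universal and $R$ is equality, and we write $K(x\mid y)$ for $K(\{x\}\mid y)$. A class $\{h_1,h_2,\dots\}$ of classifiers on $\mathbb N$ is \emph{computably presented} if $h_j(u)$ is computable from $(j,u)$. A \emph{computable learner} is a probabilistic algorithm that halts with probability $1$ on every input, and whose output $y$ defines a classifier with $y(u)\in\{0,1\}$ computable from $(y,u)$. It may be improper.

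We use one fact about the Littlestone dimension, which goes back to Shelah and Hodges; see \cite{ALMM}. If it is infinite, then for every $L$ there are points $z_1,\dots,z_L$ and members $f_1,\dots,f_L$ of the class with $f_j(z_p)=1$ if and only if $j\le p$.

\begin{theorem}\label{thm:comp}
Fix a computably presented class of infinite Littlestone dimension. Let $\M$ be a computable learner on $n$ examples that has error at most $1/4$ with probability at least $1-\beta$ on every realizable distribution. For every $\gamma>0$ there is a constant $C$ such that the following holds for all large $b$. There is a realizable distribution, uniform on $2^b$ records of complexity at most $b+C\log b$, under which, with probability at least $1-\beta-\gamma$, some $x\in S$ satisfies
\[
K(x)\ge b-C\qquad\text{and}\qquad K(x\mid\M(S))\le C\log b .
\]
\end{theorem}

\begin{proof}
Let $N=2^b$. Constants may depend on the class, $\M$, $n$ and $\gamma$, but not on $b$.

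\emph{The distribution.} A \emph{pool} is a sequence of distinct points $u_1,\dots,u_N$ on which some member of the class labels the first half $0$ and the second half $1$. A tuple $I\in[N]^n$ specifies a labeled sample $S_I$ from the pool. A \emph{gap} of $I$ is a maximal interval of $[N]$ that contains no entry of $I$. Call the pool \emph{homogeneous} if, for every $I$ with distinct entries and every gap $G$ of $I$, the numbers
\begin{equation}\label{eq:pairs}
\Pr_{y\leftarrow\M(S_I)}\big[y(u_p)=y(u_{p'})=1\big],\qquad p,p'\in G,\ p\ne p',
\end{equation}
differ from each other by less than $1/N$.

A homogeneous pool exists. Take $z_1,\dots,z_L$ as above. For each set of $n+2$ of these points, consider all ways to choose two test points and to order and label the other $n$ as a sample. Index these ways by ranks within the set. Color the set by the list of the resulting probabilities \eqref{eq:pairs}, rounded down to multiples of $1/N$. The number of colors does not depend on $L$. For large $L$, Ramsey's theorem gives $N$ points all of whose $(n+2)$-subsets have one color. They form a homogeneous pool, since all pairs in a gap have the same ranks relative to the sample.

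Homogeneity is a finite list of strict inequalities between computable reals. So an exhaustive search finds a homogeneous pool given $b$. Let $\D$ be uniform on this labeled pool. Each of its records has complexity at most $b+O(\log b)$, and the sample is $S_I$ for a uniform $I$.

For a small constant $\rho>0$, with probability at least $1-\gamma/3$ the numbers $0,N/2,N,I_1,\dots,I_n$ are pairwise more than $\rho N+1$ apart. Fix such an $I$. It has $n+1$ gaps, each of length at least $\rho N$. The gap containing $N/2$ has at least $\rho N$ indices in each half of $[N]$.

\emph{The model is nearly flat on each gap.} For an interval $A$, let $\bar y(A)$ be the average of $y(u_p)$ over $p\in A$. Let $A$ lie in a gap $G$, let $a=\mathbf 1_A/|A|-\mathbf 1_G/|G|$, and let $\mu$ be one of the numbers \eqref{eq:pairs}. Since $\sum_pa_p=0$,
\[
\E\big(\bar y(A)-\bar y(G)\big)^2=\sum_{p,p'\in G}a_pa_{p'}\big(\E[y(u_p)y(u_{p'})]-\mu\big)\le\|a\|_2^2+\frac{\|a\|_1^2}N\le\frac5{|A|}.
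\]
Let $\xi=1/(24n)$. Apply Chebyshev's inequality, with deviation $\xi/2$, to the initial and final segments of the gaps whose length is a square $j^2$ with $j\ge j_0$. The failure probability is at most $2(n+1)\sum_{j\ge j_0}20/(\xi^2j^2)$. For a large constant $j_0\ge4/\xi$, this is at most $\gamma/3$. Extending a segment from length $j^2$ to a length below $(j+1)^2$ changes its average by at most $2/j\le\xi/2$. So, with $w=j_0^2$, with probability at least $1-\gamma/3$,
\begin{equation}\label{eq:flat}
|\bar y(A)-\bar y(G)|\le\xi\quad\text{for all initial and final segments $A$ of gaps $G$ with $|A|\ge w$.}
\end{equation}

\emph{Accuracy forces a jump at a training record.} Suppose that \eqref{eq:flat} holds and $y$ has error at most $1/4$. Then its average on the second half of $[N]$ exceeds its average on the first half by at least $1/2$. Each half consists of whole gaps, one segment covered by \eqref{eq:flat}, and at most $n$ sample indices. Hence
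\[
\max_G\bar y(G)-\min_G\bar y(G)\ge\frac12-2\xi-\frac{4n}N\ge\frac14 ,
\]
and the averages of some two consecutive gaps differ by at least $1/(4n)=6\xi$.

Let $\theta\in[0,1]$ be a multiple of $\xi$ and let $\sigma\in\{-1,1\}$. Call an index $p$ with $\rho N<p\le N-\rho N$ a \emph{suspect of type $(\theta,\sigma)$} if, for all integers $l$ with $w\le l\le\rho N$,
\[
\sigma\big(\bar y([p-l,p-1])-\theta\big)<0<\sigma\big(\bar y([p+1,p+l])-\theta\big).
\]
By \eqref{eq:flat}, the sample index between the two consecutive gaps is a suspect of some type.

\emph{There are few suspects.} Two suspects $p<p'$ of one type cannot have $w\le p'-p-1\le\rho N$, as the average between them would be both above and below $\theta$. So any $\lfloor\rho N\rfloor$ consecutive indices contain at most $w+1$ suspects of each type. The total number of suspects is therefore bounded by a constant.

Given $y$ and $b$, a program can find the pool and list the suspects. A constant number of further bits selects the training record, so $K(x\mid y)=O(\log b)$. Finally, fewer than $2^{b-C}$ strings have complexity below $b-C$. Thus all training records have complexity at least $b-C$, except with probability $n2^{-C}\le\gamma/3$.
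\end{proof}

It follows that no such learner satisfies \eqref{eq:quality} with $q<1$ and $n\delta<1-\beta$. To see this, take $t=(1+q)/2$, average \eqref{eq:quality} over $S$, and sum over $i$. For large $b$ the left side is at least $1-\beta-\gamma$, where $\gamma>0$ is arbitrary. On the right, $Q(x_i,y')>t-q$ requires $K(x_i\mid y')<t(b+C\log b)$. Since $x_i$ is uniform on $2^b$ records and independent of $y'$, this has probability $2^{-\Omega(b)}$. So the right side tends to $n\delta$.

\subsection{What is not covered}

Our guarantees concern costs that are fixed before the learner is chosen. A cost may give the attacker any fixed public string, or any function of the target such as a caption or a prefix. Other side information, such as a description of the distribution, is charged to the length of the program. We prove no composition theorem, and we do not claim Narcissus resiliency against attackers who know the distribution for free.

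Our results are also statistical. If $\Y$ is finite and the losses and costs are computable, as for time-bounded programs and a decidable relation, both learners can be implemented by exhaustive search. Algorithm~\ref{alg:layers} needs only polynomially many cost evaluations and constrained loss minimizations, but Algorithm~\ref{alg:floors} may need exponentially many. We leave open whether a single learner can have the sample complexity of Theorem~\ref{thm:main} together with the baseline and the oracle efficiency of Algorithm~\ref{alg:layers}.

\end{document}
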